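# Approximation Schemes for Covering with Balls: The Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifting scheme of Hochbaum and Maass covers $n$ points in $d$-space by at most $1+\epsilon$ times the minimum number of equal balls. The exponent of $n$ in its running time grows like $(d^{3/2}/\epsilon)^d$, and later work lowered the power $d$ to $d-1$. Here the exponent is reduced to $(Cd/\epsilon)^{d-1}$ for all $d\ge2$ and $\epsilon\le1$, where $C$ is an absolute constant. The scheme is deterministic. Given suitable geometric primitives, it also applies to translates of any convex body.

A reduction from satisfiability gives matching conditional lower bounds for sufficiently large $d$ and small $\epsilon$. Under the randomized Gap Exponential Time Hypothesis, the exponent $(cd/\epsilon)^{d-1}$ is unattainable for some absolute $c>0$. If one assumes only that 3-SAT with $m$ clauses has no randomized $2^{m^{1-\Omega(1)}}$-time algorithm, then for small fixed $\epsilon$ no algorithm working in all dimensions has exponent $d^{(1-\Omega(1))d}$.

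**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Covering with balls, shifting strategy, high dimension, fault-tolerant routing, conditional lower bounds

## 1. Introduction

This paper studies how the cost of approximating *covering with balls* grows with the dimension. In this problem $n$ points of $\mathbb R^d$ are given, and as few balls of a prescribed radius as possible must be placed so as to contain them all. In facility location the dimension is small. When the points are data records, each to be represented within a fixed tolerance, it need not be.

A polynomial approximation scheme attains each ratio $1+\epsilon$ in time $n^{E}$, where $E$ depends only on $d$ and $\epsilon$. We call $E$ its *exponent*. The first such scheme is due to Hochbaum and Maass [14, Theorem 3.1]. For each integer $l\ge1$ it has ratio $(1+1/l)^d$ and exponent $d(l\sqrt d)^d+1$. Ratio $1+\epsilon$ requires $l$ of order $d/\epsilon$. Feder and Greene [11] and Gonzalez [13] removed one dimension from the enumeration, which for balls gives an exponent of roughly $(l\sqrt d)^{d-1}$; see also Agarwal and Procopiuc [1]. The resulting bound $(O(d^{3/2})/\epsilon)^{d-1}$ is the best we know of.

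Lower bounds for geometric schemes in the plane were introduced by Marx [17]. Cáceres, Kisfaludi-Bak, and Odak [7, Theorem 2] proved, under the Gap Exponential Time Hypothesis (Gap-ETH), that for each $d\ge2$ there is a $\gamma_d>0$ such that no scheme for our problem has exponent $\gamma_d/\epsilon^{d-1}$. This settles the power of $1/\epsilon$ but leaves its coefficient undetermined.

Our main result is a scheme with the ratio $(1+1/l)^d$ of [14] and with exponent
$$O\big(d^5(2l+2)^{d-1}\big).$$
For ratio $1+\epsilon$ this is $(O(d)/\epsilon)^{d-1}$, which divides the earlier exponent by $d^{d/2}/2^{O(d)}$. The gain is in the dependence on $d$; none is claimed in small dimensions such as the plane.

We also give a reduction from satisfiability which shows that, under randomized Gap-ETH, the best exponent is
$$\big(\Theta(d)/\epsilon\big)^{d-1}$$
for all sufficiently large $d$ and small $\epsilon$. Refutations of the Exponential Time Hypothesis, and hence of Gap-ETH, have recently been claimed (see the discussion in [4]). We therefore state the reduction unconditionally. We also deduce from a much weaker hypothesis, one that allows subexponential algorithms for 3-SAT, that the growth rate $d^{d+o(d)}$ for small fixed $\epsilon$ is best possible.

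The algorithm combines known tools. Its tiles come from a deterministic, periodic form of the ball carving of Charikar et al. [8]; compare Kindler et al. [15]. Its local algorithm guesses the balls that cross a hyperplane, as in [1, 11, 13]. The reduction follows [7] in letting one label carry the truth values of many wires. Fault-tolerant routing was used to preserve gaps by Bafna et al. [3]. The main new ingredient is a family of short random wires in a grid of side $\Theta(d/\epsilon)$, which survive any deletion of an $\epsilon$-fraction of the grid with probability $2^{-O(d)}$.

Section 2 proves a shifting lemma for round tiles, and Section 3 derives the schemes. Section 4 constructs the wires, and Section 5 applies them to covering. Section 6 lists open questions.

Throughout, $d,n\ge2$, and the covering balls are closed and scaled to radius 1. Euclidean length is written $|x|$. An optimal cover is denoted by OPT, and the performance ratio of an algorithm $A$ by $r_A$. Constants hidden in $O(\cdot)$ never depend on $d$, $l$, or $\epsilon$.

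## 2. The Shifting Strategy with Round Tiles

The factor $\sqrt d$ in the earlier exponents comes from the shape of the cells: by volume, a cube of side $2l$ needs $(\Omega(l\sqrt d))^d$ unit balls. We replace the cubes by tiles of *radius* about $2l$ that give the same ratio.

With a view to other shapes, we work with any norm satisfying
$$\max_i|x_i|\le\|x\|\le\sum_i|x_i|.\tag{2.1}$$
The Euclidean norm is one such norm. Let $B$ be the unit ball and $B(x,r)=x+rB$. Put
$$\eta=\frac1{3d},\qquad \rho=1+2\eta,\qquad R=(2l+1)(1+3\eta),\qquad P=8(l+1).$$
Then $P>2(R+\rho)$. Let $\Gamma=(2\eta/d)\mathbb Z^d$, and let $[x]\in\Gamma$ be the coordinatewise rounding of $x$, with ties rounded upward. Thus $\|x-[x]\|\le\eta$. The set of *shifts* is the finite torus $T=\Gamma/P\mathbb Z^d$, which has $(dl)^{O(d)}$ elements.

**LEMMA 2.1.** *In $(dl)^{O(d)}$ steps one can tabulate a $P$-periodic partition of $\mathbb R^d$ into tiles such that*

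(i) *each tile lies in a ball of radius $R_0=R+\eta$;*

(ii) *for every $y$, the number of tiles meeting $B(y+v,1)$, averaged over $v\in T$, is at most $(1+1/l)^d$.*

PROOF. Let $B_T(z,r)$ denote a ball of $T$ in the quotient metric. For $\eta\le r\le R+\rho$ it has as many elements as $\Gamma\cap B(0,r)$. The rounding cells of those grid points cover $B(0,r-\eta)$ and lie in $B(0,r+\eta)$. Hence
$$\frac{|B_T(z,R+\rho)|}{|B_T(z,R-\rho)|}\le\left(\frac{R+\rho+\eta}{R-\rho-\eta}\right)^d=\left(1+\frac1l\right)^d.\tag{2.2}$$

Start with $U=T$. While $U$ is nonempty, choose $z\in T$ with
$$0<|U\cap B_T(z,R+\rho)|\le(1+1/l)^d\,|U\cap B_T(z,R-\rho)|.\tag{2.3}$$
Such a $z$ exists, because by (2.2) both inequalities hold after summing over all $z$. Form a new *piece* from the points of $B_T(z,R)$ that lie in no earlier piece, and remove $B_T(z,R-\rho)$ from $U$.

Once a point $c$ has left $U$, all of $B_T(c,\rho)$ lies in pieces already formed. So the pieces eventually partition $T$. Moreover, $B_T(c,\rho)$ can meet a new piece only if $c\in U\cap B_T(z,R+\rho)$ at that moment. Each point leaves $U$ once. Summing (2.3) therefore shows that $B_T(c,\rho)$ meets at most $(1+1/l)^d$ pieces on average over $c$.

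The preimage of a piece in $\Gamma$ consists of translates of a set lying in a ball of radius $R$. These translates are more than $2\rho$ apart, so a ball of radius $\rho$ meets at most one of them. For each translate $J$, let $\{x:[x]\in J\}$ be a tile. This gives (i). Rounding maps $B(y+v,1)$ into $B([y]+v,\rho)$, which gives (ii). Q.E.D.

Let $A$ be an algorithm that covers the points within a single tile. For each $v\in T$, translate the tiling by $-v$, run $A$ in every occupied tile, and take the union of the results. Let $S_A$ return the smallest of these covers.

**LEMMA 2.2 (THE SHIFTING LEMMA FOR ROUND TILES).** *If each covering object lies in a translate of $B$, then $r_{S_A}\le r_A(1+1/l)^d$.*

PROOF. The members of OPT that meet a tile cover the given points in it. For a fixed shift, the sum of the local optima is therefore at most the number of intersecting pairs formed by a tile and a member of OPT. By Lemma 2.1(ii), this number averages at most $(1+1/l)^d|\mathrm{OPT}|$ over the shifts. Q.E.D.

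## 3. Polynomial Approximation Schemes for Balls and Convex Bodies

We treat Euclidean balls first and then pass to other shapes. Both cases use a bound of Rogers and Zong [20]: a bounded convex set $S$ can be covered by at most
$$\theta_d\,\mathrm{vol}(S-K)/\mathrm{vol}(K)\tag{3.1}$$
translates of a convex body $K$, where $\theta_d=O(d\log d)$.

**THEOREM 3.1.** *For all integers $d\ge2$ and $l\ge1$, a deterministic algorithm covers $n$ given points of $\mathbb R^d$ by balls of a given radius with performance ratio at most $(1+1/l)^d$. It takes*
$$n^{O(d^5(2l+2)^{d-1})}$$
*steps and $(dl)^{O(d)}n$ words of storage. In particular, for $0<\epsilon\le1$, ratio $1+\epsilon$ is attained in $n^{(Cd/\epsilon)^{d-1}}$ steps, where $C$ is an absolute constant.*

PROOF. By Lemma 2.2 it suffices to cover the points of one tile optimally.

*Candidates.* The center of the smallest ball enclosing a finite set is the circumcenter, in their affine hull, of at most $d+1$ affinely independent points of the set. So every subset of the input has a minimum cover drawn from a fixed list of at most $n^{d+1}$ *candidates*. These can be generated as needed.

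*Few balls cross a hyperplane.* Suppose that $Q\subseteq B(z,r)$ is finite and that $H$ is a hyperplane $x_i=\text{const}$. We claim that in any minimum cover of $Q$, at most
$$m(r)=3d\,\theta_d\,(r+1)^{d-1}$$
members meet $H$.

These members cover only points in the part $S$ of $B(z,r)$ within distance 2 of $H$. Any cover of $S$ could replace them, so by minimality their number is at most (3.1) with $K=B$. Let $a$ be the $(d-1)$-volume of $B\cap\{x_i=0\}$. By symmetry and Brunn's theorem, no parallel section of $B$ is larger. Since $B$ contains the $i$th unit vector and its negative, $\mathrm{vol}(B)\ge2a/d$. The set $S-B$ lies in $B(z,r+1)$ and in a slab of width 6. Thus
$$\mathrm{vol}(S-B)\le6a(r+1)^{d-1}\le3d(r+1)^{d-1}\mathrm{vol}(B),$$
which proves the claim.

*The local algorithm.* Enclose the tile in a cube of side $2R_0$. We bisect recursively in rounds $j=0,1,\dots$, where each round halves the $d$ coordinates one after another. The points of a subproblem in round $j$ lie in a ball of radius
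$$r_j=\min\{R_0,\ dR_0/2^j\}.$$
If $r_j\le1$, at most one ball is needed and we stop. Otherwise, try every family $F$ of at most $m(r_j)$ candidates. Remove the points covered by $F$, and solve the two halves of the box recursively. Keep the best result.

Every trial yields a cover. In one trial, $F$ consists of those members of a minimum cover that meet the bisecting hyperplane. Each remaining member then lies entirely on one side, so by induction this trial yields a minimum cover.

*Running time.* A node in round $j$ has $n^{O(d\,m(r_j))}$ children, and a round has $d$ levels. The exponent is therefore $O(d^2\sum_jm(r_j))$, where the sum is over rounds with $r_j>1$. In these rounds $r_j+1\le\min\{R_0+1,\,2dR_0/2^j\}$, whence
$$\sum_j(r_j+1)^{d-1}=O(\log d)\,(R_0+1)^{d-1}.$$
As $R_0+1\le(2l+2)(1+1/d)$, the exponent is $O(d^4\log^2d\,(2l+2)^{d-1})$. This bound absorbs the cost of the tiling and of running through all shifts and occupied tiles.

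We store only the tiling and, on each level, a point set and a constant number of families of balls. For the last assertion, take $l=\lceil d/\ln(1+\epsilon)\rceil$. Q.E.D.

For rational input, all numbers in this algorithm are rationals of polynomial length. The time bound thus holds for bit operations too, up to a polynomial factor.

Now let $K$ be any convex body, translated so that $0\in K$. Take $B=K-K$, or $B=K$ if $K=-K$. In the coordinates of an Auerbach basis, which every norm has, the norm with unit ball $B$ satisfies (2.1). We assume that these coordinates are given. We also count each of the following primitives as one step: evaluating the norm, testing membership in $K$, and finding the lexicographically least point, if any, common to at most $d$ translates of $-K$.

**COROLLARY 3.2.** *Under these assumptions, covering by translates of $K$ can be approximated with ratio $(1+1/l)^d$ and exponent $O(4^dd^5(2l+2)^{d-1})$. The factor $4^d$ can be omitted if $K=-K$.*

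PROOF. The translate $x+K$ contains $Q$ exactly when $x\in\bigcap_{q\in Q}(q-K)$. Let $x$ be the least such point. The points lexicographically below $x$ form a convex set disjoint from this intersection. By Helly's theorem, $x$ is already the least point common to at most $d$ of the sets $q-K$. This supplies the candidates.

Since $K\subseteq B$, the claim about hyperplanes holds with $m(r)$ multiplied by $\mathrm{vol}(B)/\mathrm{vol}(K)$. This ratio is at most $\binom{2d}d\le4^d$ by the Rogers–Shephard inequality [19]. When $r_j\le1$, the same volume estimate shows that $m(1)$ translates suffice, and we finish by enumeration. The rest of the proof is unchanged. Q.E.D.

## 4. Wiring a Formula into a Grid with Deletions

In this section and the next, a *formula* is in conjunctive normal form, with at most three literals per clause and at most three occurrences per variable. It is *$\gamma$-far* if every assignment violates at least a fraction $\gamma$ of its clauses.

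Fix $\gamma\in(0,1)$ and a positive integer $r$, which will be chosen in Section 5. Constants in this section may depend on both. Let $d\ge r$ and $0<\delta\le1/(12r)$. Divide the coordinates into $r$ *blocks*, each of size at most $b=\lceil d/r\rceil$. Two distinct points of $\mathbb Z^d$ are *adjacent* if they differ only within one block and are at distance at most $5\sqrt b$.

Choose an even integer $h\in[\sqrt d,2\sqrt d]$, and set
$$\sigma=\left\lfloor\frac{\sqrt b}{8r\delta}\right\rfloor,\qquad L=\sigma h,\qquad X=\{0,\dots,L-1\}^d.$$
Then $\sigma\ge1$ and
$$\frac{d}{16r^{3/2}\delta}\le L\le\frac d\delta.\tag{4.1}$$
Call $A\subseteq X$ *large* if $|A|\ge(1-\delta)|X|$. A set *joins* two points if it contains all vertices of a path between them.

**LEMMA 4.1 (THE WIRE LEMMA).** *There is a random triple $(u,v,W)$, with $u,v\in W\subseteq X$, such that*

(a) $\Pr[u=x,\,v=y]\le4^d/|X|^2$ *for all* $x,y\in X$;

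(b) $\Pr[x\in W]\le2^{O(d)}/L^{d-1}$ *for all* $x\in X$;

(c) *for every large $A$, the set $W\cap A$ joins $u$ and $v$ with probability at least $2^{-4d}$.*

PROOF. Define the folding map $\phi:\mathbb Z^d\to X$ coordinatewise: reduce $x_i$ modulo $2L$, and replace a residue $j\ge L$ by $2L-1-j$. It sends adjacent points to adjacent or equal points.

A *step* adds a vector whose coordinates are independent and uniform on $\{\pm1,\dots,\pm(2\sigma-1)\}$. It is carried out in $r$ straight *legs*, each of which changes one block. A fair coin decides whether the blocks are taken in increasing or decreasing order. The *flat* of a leg is the affine space through it in which only the coordinates of its block vary. Its *tube* consists of the lattice points of the flat within distance $2\sqrt b$ of the leg.

Start at a uniform point of $\{0,\dots,2L-1\}^d$ and take $t=h^2\le4d$ independent steps. Let $u$, $v$, and $W$ be the images under $\phi$ of the first point, the last point, and the union of all tubes.

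(a) One coordinate of a step can be written as $\pm\sigma+y$, with a fair sign and an independent $y$ uniform on the integers of $(-\sigma,\sigma)$. In a fixed coordinate, condition on the starting point and on all the $y$'s but the first. Prescribing the final residue modulo $2L=2\sigma h$ then determines the first $y$, and it determines the number of plus signs modulo $h$.

The binomial distribution is unimodal, with largest probability at most $1/\sqrt t=1/h$. By unimodality, the probabilities of two residue classes differ by at most this amount, so each is at most $2/h$. The prescribed final residue thus has probability at most $2/(h(2\sigma-1))\le2/L$. Each value of a folded coordinate comes from two residues. As the coordinates are independent and $u$ is uniform, (a) follows.

(b) A leg has length at most $2\sigma\sqrt b$. Its tube lies in $2\sigma+1$ balls of radius $3\sqrt b$ within the flat, and each of these contains $2^{O(b)}$ lattice points. All tubes together have at most $2^{O(d)}L$ points. Modulo $2L$, the distribution of their union is invariant under translation, which gives (b).

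(c) Let $\tilde A=\phi^{-1}(A)$. This is a periodic set of density at least $1-\delta$. Call a leg with flat $F$ *open* if its ends lie in $\tilde A$ and each of its points is within $2\sqrt b$ of $\tilde A\cap F$. Take points along an open leg at intervals of at most $\sqrt b$, and replace each by a nearest point of $\tilde A\cap F$. Consecutive replacements are at most $5\sqrt b$ apart. So the part of the tube in $\tilde A$ joins the ends of the leg, and it suffices to bound the probability that all legs are open.

Consider one leg, from $x$ to $x+\zeta$, and condition on the order of the blocks. Modulo $2L$, the point $x$ is uniform and independent of $\zeta$. On every flat $F$ of this block define
$$g(y)=\min\Big\{1,\ \max\Big\{0,\ \frac{\operatorname{dist}(y,\tilde A\cap F)}{\sqrt b}-\frac12\Big\}\Big\}.$$
This function is $(1/\sqrt b)$-Lipschitz on $F$. It vanishes on the unit cubes of $F$ centered at points of $\tilde A$.

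Let $\omega$ be independent and uniform in the centered unit cube of the block, so that $|\omega|\le\sqrt b/2$. Put $y_\theta=x+\omega+\theta\zeta$. If some point of the leg is farther than $2\sqrt b$ from $\tilde A\cap F$, then $g(y_\theta)=1$ for some $\theta\in[0,1]$. In that event, almost surely,
$$1\le g(y_0)+\int_0^1|\langle\nabla g(y_\theta),\zeta\rangle|\,d\theta.\tag{4.2}$$
(The gradient exists for almost all $\omega$ and $\theta$, by the theorems of Rademacher and Fubini.)

For each $\theta$, the point $y_\theta$ modulo $2L$ is uniform on the union of the flats and independent of $\zeta$. So $g$ and $\nabla g$ vanish there with probability at least $1-\delta$. The coordinates of $\zeta$ are independent with mean zero, so $\mathbb E|\langle a,\zeta\rangle|\le2\sigma|a|$ for any fixed vector $a$. Hence the right side of (4.2) has expectation at most $\delta+2\delta\sigma/\sqrt b$. Adding $2\delta$ for the ends of each leg, we find that a given step has a leg that is not open with probability at most
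$$r\delta\,(3+2\sigma/\sqrt b)\le\tfrac12.$$

For residues $x,y$ modulo $2L$, let $Q(x,y)$ be the probability that a step from $x$ ends at $y$ with all legs open. Reversing a step preserves its probability and its legs, so $Q$ is symmetric. Let $\mathbf 1$ be the constant vector of length one. Since $t$ is even, the spectral theorem and Jensen's inequality give
$$\Pr[\text{all legs are open}]=\langle\mathbf1,Q^t\mathbf1\rangle\ge\langle\mathbf1,Q\mathbf1\rangle^t\ge2^{-4d}.$$
This last step is a case of the Blakley–Roy inequality [5]. Q.E.D.

The small probability in (c) is affordable, because a loss of $2^{O(d)}$ changes only the constant $c$ in $(cd/\epsilon)^{d-1}$. We compensate for it by repetition.

A *labeling problem* on $X$ specifies a set of labels for each point, and a set of forbidden pairs of labels for each two adjacent points. A labeling of $A\subseteq X$ is *consistent* if no two adjacent points of $A$ receive a forbidden pair.

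**LEMMA 4.2.** *Let $d$ be sufficiently large. From a formula with $s\ge|X|^3$ clauses, a randomized algorithm constructs in time $q^{O(1)}$ a labeling problem on $X$ with at most $q$ labels per point, where*
$$s/L^{d-1}\le\log_2q\le2^{O(d)}s/L^{d-1}.$$
*With probability at least $0.9$ the following holds. If the formula is satisfiable, then $X$ has a consistent labeling. If it is $\gamma$-far, then no large set has one.*

PROOF. *Links.* For $x,y\in X$, define a random set $W(x,y)$ as follows. With probability $4^{-d}|X|^2\Pr[u=x,v=y]$, draw $W$ conditioned on $(u,v)=(x,y)$. Otherwise take the empty set. This is legitimate by (a).

For independent uniform $x,y$, the result is an unconditioned copy of the wire with probability $4^{-d}$, and is empty otherwise. So (b) remains valid, and for every large $A$ the function
$$f_A(x,y)=\Pr[\,W(x,y)\cap A\text{ joins }x,y\,]$$
has mean at least $p=2^{-6d}$. A *link* from $x$ to $y$ is a set $W(x,z)\cup W(y,z)$, where $z$ is uniform and the two parts are independent given $z$.

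Put $\gamma'=\gamma/20$ and fix a large $A$. We use dependent random choice [12] to find a well-linked subset of $A$. Let
$$U_z=\{x:f_A(x,z)\ge p/2\}\subseteq A.$$
The mean density of $U_z$ in $X$ is at least $p/2$. Call a pair $(x,y)$ *poor* if $\Pr_z[x,y\in U_z]<\gamma'p^2/8$, and let $N_z$ count the poor pairs in $U_z\times U_z$. Then
$$\mathbb E_z\big[\,|U_z|^2-N_z/\gamma'\,\big]\ge(p^2/4-p^2/8)|X|^2.$$
So some $U=U_z$ has density at least $p/3$, and at most a fraction $\gamma'$ of its pairs are poor. For a pair that is not poor, the part of a link inside $A$ joins the pair with probability at least $\gamma'p^4/32$. Choose $M=2^{O(d)}$, independent of $A$, with $(1-\gamma'p^4/32)^M\le\gamma'$.

*Construction.* Give every variable and every clause $M$ independent uniform *sites* in $X$. Whenever a variable occurs in a clause, draw $M$ independent links from each site of the variable to each site of the clause. The variable is *stored* at its sites and at all points of its links.

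A label of $x$ is an assignment to the variables stored at $x$ that satisfies every clause whose variables are all stored there. Two labels of adjacent points are forbidden if they disagree on a common variable. A satisfying assignment of the formula clearly gives a consistent labeling of $X$.

*Size.* By (b), a given variable is stored at a given point with probability at most $\lambda=2^{O(d)}/L^{d-1}$, and we may assume $\lambda\ge1/L^{d-1}$. The at most $3s$ variables can be divided into seven classes such that no two in a class share a clause. Within a class the storage events are independent. By Hoeffding's inequality, no point stores more than $4\lambda s$ variables, except with probability
$$7|X|\exp(-\Omega(\lambda^2s))\le7|X|\exp(-\Omega(|X|)).$$
Take $q=2^{\lceil4\lambda s\rceil}$, and output a trivial problem if the load bound fails. The distribution of the wire can be tabulated in $|X|^{O(d)}$ steps. Since $q\ge2^{s^{2/3}}\ge2^{|X|^2}$, the total time is $q^{O(1)}$.

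*Soundness.* Fix a large $A$ and its set $U$. For every variable and every clause, select its first site in $U$, if there is one. Call a clause *served* if it and its variables all have selected sites, and each of these variables has a link whose part in $A$ joins its selected site to that of the clause.

When they exist, the selected sites are independent and uniform in $U$. So a clause is unserved with probability at most $4\gamma'+3\gamma'+3\gamma'=\gamma/2$. The three terms account for missing sites, poor pairs, and the failure of all $M$ links.

Divide the clauses into seven classes such that no two in a class share a variable. By Hoeffding's inequality, fewer than $\gamma s$ clauses are unserved, except with probability $7\exp(-\gamma^2s/98)$. There are at most $2^{|X|}$ sets $A$. So for large $d$, with probability at least $0.9$, the load bound holds and this conclusion holds for all large $A$ at once.

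Now suppose that some large $A$ has a consistent labeling. Give each variable its value at its selected site, or an arbitrary value if it has none. Values propagate along the joining paths, so every served clause is satisfied. The formula is therefore not $\gamma$-far. Q.E.D.

## 5. Application of the Wiring to Lower Bounds for Covering

We now represent labels by small displacements of balls. A point of $X$ has exponentially many neighbors, yet a surplus ball must disturb only a bounded number of points. To achieve this, we represent an edge by the sum of two nearly orthogonal vectors, a device familiar from clustering reductions such as [2]. Anchor points that restrict the motion of a ball were used by Blank et al. [6].

**LEMMA 5.1.** *There is an absolute constant $r$ such that the following holds for all sufficiently large $d$. From a labeling problem on $X$ with between $1$ and $q$ labels per point, one can construct, in time polynomial in $q$ and $2^{|X|}$, a set $N$ of rational points in $\mathbb R^d$ such that*

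(i) *if $X$ has a consistent labeling, then $2|X|$ unit balls cover $N$;*

(ii) *if $2|X|+E$ unit balls cover $N$, then some $A\subseteq X$ with $|A|\ge|X|-9E$ has a consistent labeling.*

PROOF. Form a graph $G$ from the adjacency graph of $X$ by attaching to each $x$ a new vertex $x'$ of degree one.

*Step 1: Linear tests.* Associate an unknown $\xi^u\in\mathbb R^2$ with each vertex $u$. A *test* on an edge $uv$ is a disjunction
$$\langle\alpha,\xi^u\rangle\ge\alpha_0\quad\text{or}\quad\langle\beta,\xi^v\rangle\ge\beta_0.\tag{5.1}$$
Number the labels of $x$ as $1,\dots,q_x$. Write $\xi^x=(S_x,T_x)$, and let $Y_x$ be the first coordinate of $\xi^{x'}$. On the edge $xx'$ impose, for every label $i$, the four tests
$$Y_x\ge i+1\ \text{ or }\ S_x\le i,\qquad\quad Y_x\ge i+1\ \text{ or }\ T_x\le i^2,$$
$$Y_x\le i-1\ \text{ or }\ S_x\ge i,\qquad\quad Y_x\le i-1\ \text{ or }\ T_x\ge i^2.$$
Also impose each of $Y_x\ge1$ and $Y_x\le q_x$ by two tests, pairing it once with $S_x\le0$ and once with $S_x\ge1$. For every forbidden pair $(i,j)$ on an edge $xy$, impose
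$$T_x-2iS_x+i^2\ge1\quad\text{or}\quad T_y-2jS_y+j^2\ge1.\tag{5.2}$$
In all these tests $|\alpha|,|\beta|\le3q$ and $|\alpha_0|,|\beta_0|\le2q^2$.

A consistent labeling passes all tests if label $i$ is encoded by $\xi^x=(i,i^2)$ and $\xi^{x'}=(i,0)$.

Conversely, put $\kappa=1/(10q)$, and say that a test is *nearly passed* if one of its inequalities holds up to an additive error $\kappa$. Suppose that all tests on $xx'$ are nearly passed. Then some label $i$ is within $1/2$ of $Y_x$, and its four tests give $|S_x-i|\le\kappa$ and $|T_x-i^2|\le\kappa$. Assign this label to $x$. Since
$$T_x-2iS_x+i^2\le(2q+1)\kappa<1-\kappa,$$
labels assigned in this way cannot form a forbidden pair whose test (5.2) is nearly passed.

*Step 2: Frames.* Let $\tau>0$ be a small absolute constant, to be fixed in Step 4. Until then, the constants in $O(\tau)$ do not depend on $\tau$. Put $z_x=z_{x'}=\Lambda x/\sqrt d$, where $\Lambda$ is a large constant depending on $\tau$. Call distinct vertices $u,v$ *near* if $|z_u-z_v|\le10$.

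An integer vector of squared length at most $k=\lfloor100d/\Lambda^2\rfloor$ has $\ell_1$-norm at most $k$. So each vertex is near at most $2^{k+1}\binom{d+k}k$ others. For large $\Lambda$ this is at most $2\exp(\tau^2d/1000)$.

We give each vertex $u$ an orthonormal frame $(w_u,a_u,e_u,f_u)$ with the following property.

> If $u$ and $v$ are near, then every vector of the frame of $u$ has inner product at most $\tau$ in absolute value with $z_u-z_v$ and with every vector of the frame of $v$.

Choose the frames one at a time. By the usual bound for spherical caps, a random frame violates any one of these inequalities, even with $\tau/2$ in place of $\tau$, with probability at most $2\exp(-\tau^2d/800)$. So a suitable frame exists when $d$ is large. Because of the slack, one can be found in $2^{d^{O(1)}}$ steps by orthonormalizing quadruples from a fine grid.

Choose $r$ with $5\Lambda\sqrt{2/r}\le\tau$. Then $|z_u-z_v|\le\tau$ on every edge of $G$. Identify the plane $\Pi_u$ spanned by $e_u,f_u$ with $\mathbb R^2$, and define the *nominal center*
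$$c_u=z_u+\tfrac{17}{13}w_u.$$

*Step 3: The points.* Put
$$\mu=\frac\tau{3q},\qquad\eta=\frac{\eta_0}{dq^6},\qquad\nu=2\eta^2q^4,$$
where the constant $\eta_0>0$ is sufficiently small in terms of $\tau$.

Extend $a_u$ to an orthonormal basis $a_u,g_2,\dots,g_{d-2}$ of $\Pi_u^\perp$. Let $a_{u,1}=a_u$, and let $a_{u,j}=(a_u+\tau g_j)/\sqrt{1+\tau^2}$ for $j\ge2$. The *anchors* of $u$ are the points $c_u\pm(1-\nu)a_{u,j}$.

For each test (5.1) we construct one *test point*. We first find a point $p_0$ at distance 1 from both $c_u$ and $c_v$, such that $p_0-c_u$ projects to $\mu\alpha$ in $\Pi_u$ and $p_0-c_v$ projects to $\mu\beta$ in $\Pi_v$.

Let $\Delta=(c_v-c_u)/2$. The Gram matrix of $\Delta,e_u,f_u,e_v,f_v$ is within $O(\tau)$ of $\operatorname{diag}(289/338,1,1,1,1)$. Their span therefore contains a vector $y\perp\Delta$ such that $y+\Delta$ projects to $\mu\alpha$ in $\Pi_u$ and $y-\Delta$ projects to $\mu\beta$ in $\Pi_v$. These are five linear equations with right sides $O(\tau)$, so $|y|=O(\tau)$.

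Let $o$ be the normalized component of $w_u+w_v$ orthogonal to this span. Then $o=(w_u+w_v)/\sqrt2+O(\tau)$. The required point is
$$p_0=\frac{c_u+c_v}2+y+\sqrt{1-|\Delta|^2-|y|^2}\;o=z_u+\tfrac{12}{13}(w_u+w_v)+O(\tau).$$

The unit vectors $p_0-c_u$ and $p_0-c_v$ have inner product $-120/169+O(\tau)$. So there is a vector $p_1$ of length $O(q)$ with
$$\langle p_0-c_u,p_1\rangle=\mu(\alpha_0-\kappa/2),\qquad\langle p_0-c_v,p_1\rangle=\mu(\beta_0-\kappa/2).$$
The test point is $p=p_0+\eta p_1$.

The set $N$ consists of all anchors and test points, each rounded to a rational point within distance $\nu/4$. It can be computed in the stated time. From now on we work with the unrounded points. It suffices to prove (i) for balls of radius $1-\nu/4$ and (ii) for balls of radius $1+\nu/4$.

*Step 4: Separation.* The vertex $u$ *owns* its anchors, its nominal center, and the test points of its edges. Each such point is within $O(\tau)$ of $z_u+g$, where $g$ is, respectively,
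$$\tfrac{17}{13}w_u\pm a_u,\qquad\tfrac{17}{13}w_u,\qquad\tfrac{12}{13}(w_u+w_v).$$
The corresponding values of $|g|^2$ are $458/169$, $289/169$, and $288/169+O(\tau)$.

Consider two points with no common owner, approximated by $z_u+g$ and $z_{\bar u}+\bar g$. If $|z_u-z_{\bar u}|>9$, their distance exceeds 5. Otherwise every owner of the first is near every owner of the second. The frame property then shows that their squared distance is at least $|g|^2+|\bar g|^2-O(\tau)$. Fix $\tau$ so small that this squared distance always exceeds $3.3$, and exceeds $5$ for two anchors.

This has three consequences for balls of radius at most $1.01$.

1. No ball contains anchors of two different vertices.
2. For each ball there are at most four vertices which together own all the constructed points in it.
3. A ball centered within $0.1$ of $c_u$ contains only test points owned by $u$.

The first and third are immediate. For the second, note that the three squared distances among any three points of the ball sum to at most $9(1.01)^2<9.9$. So a maximal family of constructed points in the ball with pairwise disjoint sets of owners has at most two members. Take their owners.

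*Step 5: Covering.* Suppose that a ball of radius $1+\nu/4$ with center $c_u+y$ contains all anchors of $u$. Then, for every $j$,
$$|y|^2+2(1-\nu)|\langle y,a_{u,j}\rangle|\le3\nu.$$
Thus $|y|^2\le3\nu$, and the component of $y$ orthogonal to $\Pi_u$ has length $O(\sqrt d\,\nu)$. Write the component in $\Pi_u$ as $\eta\xi^u$. For the point $p$ of test (5.1), expanding the square gives
$$|p-(c_u+y)|^2=1+2\eta\mu\big(\alpha_0-\kappa/2-\langle\alpha,\xi^u\rangle\big)+O(\sqrt d\,\nu).\tag{5.3}$$
We have $\sqrt d\,\nu/(\eta\mu\kappa)=O(\eta_0)$. So for small $\eta_0$, the value (5.3) is at most $1-\nu/2$ if $\langle\alpha,\xi^u\rangle\ge\alpha_0$. It exceeds $1+\nu$ if $\langle\alpha,\xi^u\rangle<\alpha_0-\kappa$. The same statements hold at $v$.

To prove (i), encode the labeling as in Step 1 and use the centers $c_u+\eta\xi^u$. Since $|\eta\xi^u|^2\le\nu$, each anchor has squared distance at most $(1-\nu)^2+\nu\le1-\nu/2$ from its center. By (5.3), each test point has squared distance at most $1-\nu/2$ from the center of one of its owners. Radius $1-\nu/4$ therefore suffices.

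To prove (ii), call a vertex *regular* if exactly one ball of the cover meets its set of anchors. That ball contains all these anchors, and so defines $\xi^u$. By consequence 1, at most $E$ vertices are irregular, and at most $2E$ balls belong to no regular vertex. Discard the irregular vertices. For each of the latter balls, discard also the vertices given by consequence 2. At most $9E$ vertices are discarded in all.

Consider a test on an edge between two remaining vertices. Its point is covered by the ball of a regular vertex, and by consequence 3 this vertex is an end of the edge. By (5.3), the test is nearly passed. Step 1 now gives a consistent labeling of the set of those $x$ for which both $x$ and $x'$ remain. Q.E.D.

Lemmas 4.2 and 5.1 together give a reduction that rests on no hypothesis.

**THEOREM 5.2.** *For every $\gamma\in(0,1)$ there are positive constants $c,\epsilon_0,d_0$ with the following property. Let $d\ge d_0$, and let $\epsilon\le\epsilon_0$ be the reciprocal of a positive integer. Given $d$, $\epsilon$, and a formula with $s\ge(d/\epsilon)^{3d}$ clauses, a randomized algorithm running in time*
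$$2^{\,s/(cd/\epsilon)^{d-1}}$$
*produces a set of rational points in $\mathbb R^d$ and an integer $k$. With probability at least $0.9$, the points can be covered by $k$ unit balls if the formula is satisfiable, and they require more than $(1+\epsilon)k$ unit balls if it is $\gamma$-far.*

PROOF. Take $r$ from Lemma 5.1, and let $\epsilon_0=1/(216r)$ and $\delta=18\epsilon$. By (4.1), $s\ge|X|^3$, so Lemma 4.2 applies. If some label set is empty, the formula is unsatisfiable, and we output two distant points and $k=1$. Otherwise apply Lemma 5.1 and put $k=2|X|$.

A cover by at most $(1+\epsilon)k$ balls has $9E\le\delta|X|$, so it yields a consistent labeling of a large set. This proves correctness. The time is $q^{O(1)}$, and its logarithm is at most $2^{O(d)}s/L^{d-1}$. By (4.1), this is at most $s/(cd/\epsilon)^{d-1}$ for a small enough $c$. Q.E.D.

We apply the theorem under two hypotheses. Both concern randomized algorithms with bounded error.

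**(G)** Gap-ETH [10, 16]: for some $\beta,\gamma\in(0,1)$, no $O(2^{\beta s})$-time algorithm distinguishes satisfiable from $\gamma$-far formulas with $s$ clauses. Bounding the occurrences loses no generality; see [18] and [7, Lemma 3].

**(W)** For no $\alpha>0$ can 3-SAT with $m$ clauses be decided in time $O(2^{m^{1-\alpha}})$.

Below, $|I|$ denotes the length of the input in bits.

**COROLLARY 5.3.**

(a) *Under* (G) *there are positive constants $c',\epsilon_0,d_0$ such that, for each $d\ge d_0$ and each $0<\epsilon\le\epsilon_0$, no algorithm for covering with balls in $\mathbb R^d$ has ratio $1+\epsilon$ and running time $O(|I|^{(c'd/\epsilon)^{d-1}})$.*

(b) *Under* (W) *there is an $\epsilon_0>0$ such that, for each $\alpha\in(0,1)$, no algorithm for covering with balls in all dimensions has ratio $1+\epsilon_0$ and running time $2^{d^{O(d)}}|I|^{O(d^{(1-\alpha)d})}$.*

PROOF. (a) Round $\epsilon$ up to the reciprocal $\epsilon'$ of an integer, so that $\epsilon'\le\min\{2\epsilon,\epsilon_0\}$. Take $c'=\beta c/2$, and enlarge $d_0$ so that $cd_0\ge1/\beta$. The reduction of Theorem 5.2 for $\epsilon'$ then takes time at most $2^{\beta s}$. On its output, the supposed algorithm takes time $O(2^{(2c'/c)^{d-1}s})=O(2^{\beta s})$. This contradicts (G).

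(b) By Dinur's quasilinear PCP theorem [9] and the standard reduction of occurrences [18], there is a constant $\gamma>0$ with the following property. A 3-SAT instance with $m$ clauses can be transformed in polynomial time into a formula with $s=m(\log m)^{O(1)}$ clauses, which is satisfiable if the instance is and $\gamma$-far otherwise.

Choose a constant $a\ge4$ such that the first factor in the supposed running time is $2^{O(d^{ad/2})}$. Let $d$ be the largest integer with $d^{ad}\le s$. Then $d^d=s^{1/a-o(1)}$, and for large $s$ Theorem 5.2 applies with $\epsilon=\epsilon_0$. The logarithm of the total running time is at most
$$O(\sqrt s)+O\!\left(\frac{s\,d^{(1-\alpha)d}}{(cd/\epsilon_0)^{d-1}}\right)\le m^{1-\alpha/a+o(1)}.$$
This contradicts (W). Q.E.D.

## 6. Conclusion

Shifting round tiles instead of cubes lowers the exponent for covering with balls from $(O(d^{3/2})/\epsilon)^{d-1}$ to $(O(d)/\epsilon)^{d-1}$. Under (G), for large $d$ and small $\epsilon$, only the constant in the base can still be improved. Under (W), the growth rate $d^{d+o(d)}$ for small fixed $\epsilon$ is best possible for algorithms that work in all dimensions.

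The constants in the upper and lower bounds are far apart, and it would be interesting to bring them together. Moreover, Corollary 3.2 applies to all convex bodies, whereas Lemma 5.1 relies on Euclidean geometry. We do not know whether covering with axis-parallel cubes obeys the same lower bound.
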